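\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pf}{{\bullet}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\alc}{\ensuremath{\mathcal{ALC}}}
\newcommand{\alch}{\ensuremath{\mathcal{ALCH}}}
\newcommand{\alchb}{\ensuremath{\mathcal{ALCH}^\bullet}}
\newcommand{\CN}{\mathsf{C}}
\newcommand{\RN}{\mathsf{R}}
\newcommand{\IN}{\mathsf{I}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\df}[1]{\underline{#1}}
\newcommand{\Inc}{\textbf{Inconsistent}}

\begin{document}

\title{A short correctness proof for a connection method for defeasible \alch, with repaired blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short correctness proof for a repaired connection method}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained correctness proof for a repaired form of the connection method of Fernandes, Freitas, Varzinczak and Farias for \alchb, the description logic \alch\ with typicality operators on concepts and roles. Their blocking has two conditions. We show that the second, read as a comparison of consecutive copies of a clause, destroys completeness on a knowledge base with three axioms. We replace it by an explicit, very large bound on the length of the active path, and keep their matrix, their rules and their first condition. We prove that backtracking search in the resulting calculus terminates, and is sound and complete w.r.t.\ the preferential semantics, for every \alchb\ knowledge base.
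\end{abstract}

\section{Introduction}

Ontologies often have to state rules that admit exceptions. Preferential description logics (DLs) provide for this by ordering objects according to how typical they are. Examples are the typicality logic of Giordano et al.~\cite{giordano}, the defeasible subsumptions of Britz et al.~\cite{britz}, and Varzinczak's logic~\cite{varzinczak}, which also orders pairs of objects and so can speak of the typical instances of a role.

Proof procedures for these logics are mostly tableaux. A goal-directed alternative is Bibel's connection method~\cite{bibel}, which Freitas and Otten adapted to \alc~\cite{freitas} and Fernandes, Freitas and Varzinczak to \alc\ with typicality on concepts~\cite{dl21}. Fernandes, Freitas, Varzinczak and Farias~\cite{source} then treated \alchb. Their main result is that an algorithm \Inc$(\K)$, which searches for a connection proof of a matrix $\delta(\K)$, terminates and returns \textit{True} exactly when the knowledge base $\K$ has no model. The subject is continued in a thesis~\cite{thesis}, whose text we have not been able to compare with ours.

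The proof in~\cite{source} passes through a two-way correspondence with first-order logic, several normal forms, a matrix characterisation, a calculation with relative paths and an analysis of blocked branches. Three points remain open in it. The orders taken from a first-order model need not be well-founded. The witnesses for typical roles have the form $(f(t),g(u))$, whereas Herbrandization justifies only $(f(t,u),g(t,u))$. Finally, the second blocking condition discards proofs that are needed. The first two points are gaps that can be filled. The third is an error: with that condition, in the reading spelled out in Section~\ref{sec:example}, \emph{the completeness theorem as printed is false}.

In this paper, we therefore replace that one condition by a bound on the length of the active path, and prove termination, soundness and completeness for the whole of \alchb. The matrix and the rules are unchanged. The central step is a pigeonhole argument which shows that, if $\K$ is inconsistent, then an explicit finite set of ground instances of $\delta(\K)$ is already valid. It treats concepts and roles in a single induction, and since it builds a finite model, well-foundedness is automatic. What remains is propositional, and termination is immediate. We use no lemma of~\cite{source}, and neither compactness nor Herbrand's theorem.

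Several ingredients are classical. Building models from finitely many types goes back to filtration and type elimination~\cite{pratt}. Our order on types is the usual one for G\"odel--L\"ob logic~\cite{boolos}, whose box was applied to typicality in~\cite{giordano}. Lemma~\ref{lem:complete} is the known completeness of regular connection tableaux~\cite{letz,haehnle}, for which we include the standard argument by minimal clause sets.

\section{The defeasible DL \alchb}

We fix finite sets $\CN$, $\RN$ and $\IN\neq\emptyset$ of concept, role and individual names. For $A\in\CN$ and $r\in\RN$, roles and concepts are given by
\[
R ::= r\mid \pf R,\qquad
D ::= A\mid\top\mid\bot\mid\neg D\mid D\sqcap D\mid D\sqcup D\mid\forall R.D\mid\exists R.D\mid\pf D .
\]
A \emph{knowledge base} $\K$ is a finite set of inclusions $D\sub E$ and $R\sub S$ and of assertions $D(a)$, $R(a,b)$ and $\neg R(a,b)$.

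\begin{definition}[Bi-ordered interpretation]
A \df{bi-ordered interpretation} $\OO$ is a classical interpretation with domain $\Delta$, together with well-founded strict partial orders $<$ on $\Delta$ and $\ll$ on $\Delta\times\Delta$. The set $(\pf D)^\OO$ consists of the $<$-minimal elements of $D^\OO$, and $(\pf R)^\OO$ of the $\ll$-minimal elements of $R^\OO$. All else is classical. We call $\K$ \df{consistent} if some such $\OO$ satisfies all its axioms.
\end{definition}

As $\pf$ is idempotent, we take every role to be $r$ or $\pf r$, and call $r$ its \emph{name}. An \emph{expression} $X$ is a concept, a role or a negated role. An \emph{item} is a single object (or term) when $X$ is a concept, and a pair otherwise. The symbol $\prec$ stands for $<$ or $\ll$ accordingly. By well-foundedness and transitivity,
\begin{equation}\label{eq:smooth}
\text{if an item of $X^\OO$ lies below $o$, then so does an item of $(\pf X)^\OO$.}
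\end{equation}

Negations are pushed inwards until they precede a name or $\pf$, and $\neg X$ is always understood in this form. The \emph{size} of $X$ is its number of occurrences of $\sqcap,\sqcup,\forall,\exists,\pf$, so $X$ and $\neg X$ have equal size. Let $n$ be the number of expressions that are subexpressions of $\K$ or negations of these.

\section{Mapping from \alchb\ to matrices}

We obtain the matrix of~\cite{source} by negating a set of quantifier-free formulae.

\begin{definition}[Translation]\label{def:tr}
For an expression $X$ and an item $p$ of terms, the \df{call} $[X]_p$ returns the following formula, where $Q$ is a concept or role name:
\begin{align*}
[Q]_p&=Q(p) & [\neg Q]_p&=\neg Q(p)\\
[\top]_t&=\mathsf{true} & [\bot]_t&=\mathsf{false}\\
[D\sqcap E]_t&=[D]_t\land[E]_t & [D\sqcup E]_t&=[D]_t\lor[E]_t\\
[\forall R.D]_t&=[\neg R]_{(t,z)}\lor[D]_z & [\exists R.D]_t&=[R]_{(t,w)}\land[D]_w\\
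[\pf X]_p&=[X]_p\land(\neg(z\prec p)\lor[\neg X]_z) & [\neg\pf X]_p&=[\neg X]_p\lor(w\prec p\land[\pf X]_w).
\end{align*}
Each call has a list $\bar x$ of variables, its \df{scope}, which its subcalls inherit. Here $z$ is a fresh variable, or a pair of fresh variables, and is added to the scope of the subcalls whose subscript mentions it. The witness $w$ is $f(\bar x)$, except that it is $(f(t),g(u))$ in a call $[\neg\pf r]_{(t,u)}$. The function symbols $f$ and $g$ are fresh.
\end{definition}

\begin{definition}[Matrix]
The set $F(\K)$ consists of
\begin{itemize}
\item $[X]_p$, with empty scope, for each assertion $X(p)$;
\item $[\neg X]_z\lor[Y]_z$, with a fresh item $z$ of variables as scope, for each inclusion $X\sub Y$;
\item the open formulae stating that $<$ and $\ll$ are transitive, irreflexive and asymmetric.
\end{itemize}
Negate each of these formulae and distribute it into a disjunction of conjunctions of literals. The conjunctions, written as sets, are the \df{clauses} of the \df{matrix} $\delta(\K)$.
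\end{definition}

Thus a clause is true when all its literals are, and an instance of a formula of $F(\K)$ is true exactly when the corresponding instances of its clauses are all false. The matrix that~\cite{source} assigns to $X$ at $p$ is the clause set of $\neg[\neg X]_p$, so this is the same $\delta(\K)$. We have only supplied the cases $\top$ and $\bot$.

\begin{lemma}\label{lem:skolem}
If $\K$ is consistent, then some first-order interpretation makes every clause of $\delta(\K)$ false under every assignment.
\end{lemma}

\begin{proof}
The first part of the proof serves only to accommodate the witnesses $(f(t),g(u))$.

\paragraph{One witness for each role.}
We turn a model $\OO$ of $\K$ into a model $\OO'$ in which each nonempty role name $r$ has a single $\pf r$-pair $w_r$ lying below all non-minimal $r$-pairs.

Call a set of role names \emph{closed} if, for each $R\sub S$ in $\K$, it contains the name of $S$ whenever it contains that of $R$. Let $c(r)$ be the least closed set containing $r$. For a pair $o$, let $b(o)$ be the set of names $r$ such that some $r$-pair lies below $o$. This set is closed by~\eqref{eq:smooth}.

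For each $r$ with $r^\OO\ne\emptyset$, choose $(d_r,e_r)\in(\pf r)^\OO$, add a new object $e'_r$, and put $w_r=(d_r,e'_r)$. Let $h$ map the enlarged domain $\Delta'$ onto $\Delta$ by fixing $\Delta$ and sending $e'_r$ to $e_r$. Give each pair $o$ over $\Delta'$ a closed set $c(o)$, namely $c(r)$ if $o=w_r$, all of $\RN$ if $o\in\Delta'\times\Delta$, and $\emptyset$ otherwise. Put $b'(o)=c(o)\cap b(h(o))$, which is closed too. In $\OO'$, individual names keep their values, concept names and $<$ are pulled back along $h$, and
\[
o\in r^{\OO'}\iff r\in c(o)\text{ and }h(o)\in r^\OO,\qquad
o'\ll' o\iff o'=w_r\text{ for some }r\in b'(o).
\]

If $w_r\ll' o$, then $b'(w_r)\subseteq c(r)\subseteq b'(o)$, so $\ll'$ is transitive. It is irreflexive since $r\notin b(h(w_r))$, and well-founded since there are finitely many $w_r$. An $r$-pair lies below $o$ in $\OO'$ iff $r\in b'(o)$. Indeed, $w_r$ is such a pair if $r\in b'(o)$, and if $w_s$ is such a pair, then $r\in c(s)\subseteq b'(o)$. Hence, for both $R=r$ and $R=\pf r$,
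\[
o\in R^{\OO'}\iff r\in c(o)\text{ and }h(o)\in R^\OO .
\]
So $\OO'$ satisfies the role inclusions and role assertions, and $w_r$ is as required. Moreover, $h$ maps $R$-pairs to $R$-pairs, and each $R$-pair $(h(d),e)$ of $\OO$ lifts to the $R$-pair $(d,e)$. Induction on $D$ now gives $D^{\OO'}=h^{-1}(D^\OO)$, where the case of $\pf$ uses that $h$ is onto. Thus $\OO'$ is a model of $\K$.

\paragraph{The function symbols.}
We expand $\OO'$, treating outer calls first, so that the value of a call's subscript is determined by the values of its scope. For $[\exists R.D]_t$, let $f(\bar x)$ be an $R$-successor of $t$ in $D$, if there is one. For $[\neg\pf D]_t$, let $f(\bar x)$ be an element of $\pf D$ below $t$, if there is one. For $[\neg\pf r]_p$, let $f$ and $g$ be constant, with the components of $w_r$ as values, if $r$ is nonempty. All other values are arbitrary. By induction along Definition~\ref{def:tr}, using~\eqref{eq:smooth}, the formula $[X]_p$ is true under every assignment that puts $p$ in $X^{\OO'}$. So all of $F(\K)$ is true under every assignment.
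\qed\end{proof}

\section{Connection method}

A \emph{valuation} gives a truth value to each ground atom. A set of ground clauses is \emph{valid} if every valuation makes one of them true. We now show that finitely many instances of $\delta(\K)$, fixed in advance, are enough to detect inconsistency.

\begin{definition}[Bounded ground matrix]
Let $U_0=\IN$. Let $U_{k+1}$ consist of $U_k$ and all terms obtained from a term of $F(\K)$ by replacing its variables by members of $U_k$. Put $N=2^{5n}$. The finite set \df{$G$} consists of the instances of clauses of $\delta(\K)$ in which the variables are replaced by members of $U_N$.
\end{definition}

\begin{lemma}[Bounded matrix characterisation]\label{lem:model}
If $G$ is not valid, then $\K$ has a finite model.
\end{lemma}

\begin{proof}
Fix a valuation making all clauses of $G$ false. It makes all instances of $F(\K)$ over $U_N$ true. Write $q\prec p$ if it makes this atom true. Then $\prec$ is transitive on items over $U_N$.

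\paragraph{Labels.}
For $k\le N$ and an item $p$ over $U_k$, let $\Lambda_k(p)$ be the set of all $X$ with the following property. There are a call $[X]_q$ made in building $F(\K)$, and a substitution $\theta$ of members of $U_k$ for its scope, such that $q\theta=p$ and $[X]_q\theta$ is true for all values in $U_N$ of its remaining variables. The following hold, with $k<N$ wherever $k+1$ appears.
\begin{enumerate}
\item $\Lambda_k(p)\subseteq\Lambda_{k+1}(p)$.
\item $\Lambda_k(p)$ contains neither $\bot$ nor a name together with its negation.
\item $X\in\Lambda_0(p)$ for each assertion $X(p)$. For each inclusion $X\sub Y$ and each item $p$ of the matching kind, $\Lambda_k(p)$ contains $\neg X$ or $Y$.
\item If $\Lambda_k(t)$ contains $D\sqcap E$ (resp.\ $D\sqcup E$), it contains both (resp.\ one) of $D,E$.
\item If $\forall R.D\in\Lambda_k(t)$ and $u\in U_k$, then $\neg R\in\Lambda_k(t,u)$ or $D\in\Lambda_k(u)$.
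\item If $\exists R.D\in\Lambda_k(t)$, then $R\in\Lambda_{k+1}(t,u)$ and $D\in\Lambda_{k+1}(u)$ for some $u\in U_{k+1}$.
\item If $\pf X\in\Lambda_k(p)$, then $X\in\Lambda_k(p)$, and $\neg X\in\Lambda_k(q)$ for all $q\prec p$ over $U_k$.
\item If $\neg\pf X\in\Lambda_k(p)$, then $\neg X\in\Lambda_k(p)$, or $\pf X\in\Lambda_{k+1}(q)$ for some $q\prec p$ over $U_{k+1}$.
\end{enumerate}
Property 1 is clear, and the others are read off the translation. In 3, 5 and 7, substitute the given item for $z$. In 6 and 8, the witness is $w\theta$, which is over $U_{k+1}$ because the variables of $w$ belong to the scope. Finally, once the scope and $z$ are instantiated, two disjuncts share no variable. So if their disjunction is true for all values, then one of them is.

\paragraph{Types.}
The \emph{type} of $p$ at level $k$ is $\tp_k(p)=(\Lambda_k(p),B_k(p))$, where
\[
B_k(p)=\{X\mid \pf X\in\Lambda_k(p')\text{ for some $p'$ over $U_k$ with $p=p'$ or $p\prec p'$}\}.
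\]
Informally, $B_k(p)$ lists expressions that must fail everywhere below $p$. Let
\[
W_j=\{(\Lambda_k(t),\tp_k(t,u),\tp_k(u))\mid k\le j\text{ and }t,u\in U_k\}.
\]
Each triple consists of five subsets of a fixed set of $n$ expressions, so $|W_N|\le N$. As $\emptyset\ne W_0\subseteq\dots\subseteq W_N$, there is an $m<N$ with $W_m=W_{m+1}$.

\paragraph{Definition of an interpretation.}
The domain of $\OO$ is the disjoint union of $\IN$ and $W_m$, and individual names denote themselves. Each item $o$ of $\OO$ receives a type $\tp(o)=(\Lambda(o),B(o))$:
\begin{itemize}
\item for $a,b\in\IN$, put $\tp(a)=\tp_0(a)$ and $\tp(a,b)=\tp_0(a,b)$;
\item for $e=(\Gamma,\rho,\beta)\in W_m$, put $\tp(e)=\beta$, and $\tp(d,e)=\rho$ whenever $\Lambda(d)\subseteq\Gamma$;
\item all other pairs are called \emph{void} and get the type $(\emptyset,\emptyset)$.
\end{itemize}
The construction and the equality $W_m=W_{m+1}$ give two facts.
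\begin{enumerate}
\item[(a)] Every object has a type $\tp_k(t)$ with $k\le m$. For every non-void pair $(d,e)$ there are $k\le m$ and $t,u\in U_k$ with $\Lambda(d)\subseteq\Lambda_k(t)$, $\tp(d,e)=\tp_k(t,u)$ and $\tp(e)=\tp_k(u)$.
\item[(b)] For $k\le m+1$ and $t,u\in U_k$, there is an object $e$ of type $\tp_k(u)$ such that $\tp(d,e)=\tp_k(t,u)$ whenever $\Lambda(d)\subseteq\Lambda_k(t)$. In particular, each $\tp_k(p)$ with $k\le m+1$ is the type of an item of the same kind as $p$.
\end{enumerate}
For a concept or role name $Q$, put $Q^\OO=\{o\mid Q\in\Lambda(o)\}$. For two objects, or two pairs, put
\[
o'\prec^\OO o\iff B(o')\supsetneq B(o)\text{ and }\neg X\in\Lambda(o')\text{ for all }X\in B(o).
\]
Both relations are irreflexive and transitive, and they are well-founded because the domain is finite.

\paragraph{Labels are true.}
We show by induction on the size of an expression in $\Lambda(o)$ that $o$ belongs to its extension. Such an $o$ is not void, so $\tp(o)=\tp_k(p)$ for some $p$ and some $k\le m$. Expressions of size $0$ are covered by 2, and $\sqcap$ and $\sqcup$ by 4.
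\begin{itemize}
\item Case $\forall R.D$. A pair $(o,e)\in R^\OO$ is not void. By (a) and 5, $\neg R\in\Lambda(o,e)$ or $D\in\Lambda(e)$. The induction hypothesis (IH) excludes the former, and so gives $e\in D^\OO$.

\item Case $\exists R.D$. Take $u$ from 6. By 1 and (b), some $e$ has $\tp(o,e)=\tp_{k+1}(p,u)$ and $\tp(e)=\tp_{k+1}(u)$. By the IH, $(o,e)\in R^\OO$ and $e\in D^\OO$.

\item Case $\pf X$. By 7 and the IH, $o\in X^\OO$. Since $X\in B(o)$, every $o'\prec^\OO o$ has $\neg X\in\Lambda(o')$, and lies outside $X^\OO$ by the IH.

\item Case $\neg\pf X$. If $\neg X\in\Lambda(o)$, the IH suffices. Otherwise take $q\prec p$ from 8, and by (b) an item $o'$ of type $\tp_{k+1}(q)$. Then $X\in B(o')$, and $o'\in X^\OO$ by 7 and the IH. If $Y\in B(o)$ is witnessed by $p'$, then $q\prec p'$ and $\pf Y\in\Lambda_{k+1}(p')$. Hence $Y\in B(o')$ and, by 7, $\neg Y\in\Lambda(o')$. The IH gives $\neg X\notin\Lambda(o')$, so $X\notin B(o)$. Thus $o'\prec^\OO o$, and $o\notin(\pf X)^\OO$.
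\end{itemize}
By 3, all assertions hold in $\OO$. If $X\sub Y$ is in $\K$ and $o\in X^\OO$, then $o$ is not void and $\neg X\notin\Lambda(o)$. So $Y\in\Lambda(o)$ by 3, and $o\in Y^\OO$.
\qed\end{proof}

\section{Connection calculus}

Let $M=\delta(\K)$ and $\ell=|G|$. The calculus works on triples $\langle C,M,P\rangle$, where the \emph{goal} $C$ and the \emph{active path} $P$ are sets of literals. A \emph{copy} of a clause is the clause with fresh variables, and $\overline L$ is the complement of a literal $L$.

\begin{definition}[Blocking]\label{def:block}
A copy $C$ is \df{blocked} w.r.t.\ a path $P$ and a substitution $\sigma$ if
\begin{enumerate}
\item $\sigma L\in\sigma P$ for some $L\in C$; or
\item $|P|\ge\ell$.
\end{enumerate}
\end{definition}

Condition 1 is that of~\cite{source}. Condition 2 is our replacement.

\begin{definition}[Connection proof]
A \df{connection proof} of $M$ is a finite tree with root $\langle\varepsilon,M,\varepsilon\rangle$, built by the rules below under one substitution $\sigma$, all of whose branches end in (Ax):
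\begin{gather*}
\text{(Ax)}\ \frac{}{\emptyset,M,P}\qquad\quad
\text{(St)}\ \frac{C_1,M,\emptyset}{\varepsilon,M,\varepsilon}\qquad\quad
\text{(Red)}\ \frac{C,M,P}{C\cup\{L_1\},M,P}\\[1ex]
\text{(Ext)}\ \frac{C_1\setminus\{L_2\},M,P\cup\{L_1\}\qquad C,M,P}{C\cup\{L_1\},M,P}
\end{gather*}
Here $C_1$ is a copy of a clause of $M$, $L_1\notin C$, and $\sigma L_1=\overline{\sigma L_2}$. In (Red), $L_2\in P$. In (Ext), $L_2\in C_1$, and $C_1$ is not blocked w.r.t.\ $P\cup\{L_1\}$.
\end{definition}

\begin{lemma}[Soundness of the calculus]\label{lem:sound}
Given a connection proof with substitution $\sigma$, every first-order interpretation, under every assignment, makes $\sigma C$ true for some copy $C$ used in the proof. This holds whatever blocking is imposed.
\end{lemma}

\begin{proof}
Suppose that each $\sigma C$ has a false literal. Call a triple \emph{bad} if, after applying $\sigma$, all literals of its path and some literal of its goal are false. The premise of (St) is bad. Consider a step with a bad conclusion. If $\sigma L_1$ is true, as it must be in (Red), then the premise $\langle C,M,P\rangle$ is bad. Otherwise the step is (Ext) and $\sigma L_2$ is true, so its left premise is bad. Some branch therefore ends in a bad triple, whereas (Ax) has an empty goal.
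\qed\end{proof}

\begin{lemma}[Completeness of the calculus]\label{lem:complete}
If $G$ is valid, then $M$ has a connection proof.
\end{lemma}

\begin{proof}
We build $\sigma$ along with the proof, giving ground values to the variables of each copy when it is introduced. Say that $H\subseteq G$ \emph{covers} $P$ if every valuation making all of $\sigma P$ false makes some clause of $H$ true. We prove the following by induction on $|H|$.

\begin{quote}
Let $H$ be an inclusion-minimal cover of $P$ with $|P|+|H|\le\ell$, and let $C$ be a copy with $\sigma C\in H$. Then $C$ is not blocked w.r.t.\ $P$, and $\langle C',M,P\rangle$ is derivable for every $C'\subseteq C$.
\end{quote}

By minimality, some valuation $v$ makes all of $\sigma P$ and all of $H\setminus\{\sigma C\}$ false. It must make $\sigma C$ true, so $\sigma C\cap\sigma P=\emptyset$. Also $|P|<\ell$, so $C$ is not blocked.

We remove the literals $L$ of $C'$ one by one, and finish with (Ax). If $\overline{\sigma L}\in\sigma P$, we use (Red). Otherwise, note that $H\setminus\{\sigma C\}$ covers $P\cup\{L\}$, and choose a minimal cover $H'$ of $P\cup\{L\}$ inside it. Changing $v$ at the atom of $\sigma L$ makes all of $\sigma(P\cup\{L\})$ false, and hence some clause of $H'$ true. That clause was false under $v$, so it contains $\overline{\sigma L}$. Extend $\sigma$ so that the clause equals $\sigma C_1$ for a new copy $C_1$. The IH for $H'$, $P\cup\{L\}$ and $C_1$ shows that (Ext) is allowed and that its left premise is derivable. This removes $L$.

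The lemma follows by (St), taking $P=\emptyset$ and a minimal valid subset $H$ of $G$, which is necessarily nonempty.
\qed\end{proof}

The algorithm \Inc$(\K)$ searches depth-first for a connection proof of $M$. It keeps one substitution for the whole derivation, a point that the pseudocode of~\cite{source} leaves implicit. At each (Red) or (Ext) it updates this substitution by a most general unifier, and at each (Ext) it tests the new copy for blocking. It backtracks over all choices of rule, literal and clause. It returns \textit{True} if it finds a proof, and \textit{False} if the choices are exhausted.

\begin{theorem}[Termination]
With the blocking of Definition~\ref{def:block}, \Inc$(\K)$ terminates for every \alchb\ knowledge base $\K$.
\end{theorem}

\begin{proof}
By condition 1, each goal is disjoint from its path. So the left premise of (Ext) has a longer path than the conclusion, and condition 2 bounds that length. The right premise of (Ext) and the premise of (Red) have the same path and a smaller goal. Goals are no larger than clauses of $M$, so derivations are binary trees of bounded height. Each step offers finitely many choices, up to renaming of variables.
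\qed\end{proof}

\begin{theorem}[Soundness]
If \Inc$(\K)$ returns \textit{True}, then $\K$ is inconsistent.
\end{theorem}

\begin{proof}
If $\K$ were consistent, the interpretation of Lemma~\ref{lem:skolem} would contradict Lemma~\ref{lem:sound}.
\qed\end{proof}

\begin{theorem}[Completeness]
With the blocking of Definition~\ref{def:block}, \Inc$(\K)$ returns \textit{True} for every inconsistent \alchb\ knowledge base $\K$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:model} and~\ref{lem:complete}, there is a connection proof with some substitution $\sigma$. Replay its steps with most general unifiers. At each stage $\sigma$ is an instance of the current substitution. Hence every unification succeeds, and no copy is blocked, since literals identified by the current substitution are also identified by $\sigma$. The search is finite and exhaustive, so it finds a proof.
\qed\end{proof}

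Preferential entailment is decided as well. Indeed, $\K\models X(p)$ iff $\K\cup\{\neg X(p)\}$ is inconsistent, and $\K\models X\sub Y$ iff $\K\cup\{X(p),\neg Y(p)\}$ is inconsistent for an item $p$ of fresh individual names.

\section{Example of proof}\label{sec:example}

The following example illustrates the calculus and explains why blocking had to be changed. Consider the inconsistent knowledge base
\[
\K_0=\{A\sub\forall r.A,\quad A(a),\quad(\exists r.\exists r.\exists r.\exists r.\neg A)(a)\}.
\]
Write $c_0=a$, and let $c_1,\dots,c_4$ be the witness constants. Apart from the order clauses, $\delta(\K_0)$ consists of $C=\{A(x),r(x,y),\neg A(y)\}$ and the unit clauses
\[
\{\neg A(c_0)\},\qquad\{\neg r(c_{i-1},c_i)\}\ \ (1\le i\le4),\qquad\{A(c_4)\}.
\]
A connection proof starts with $\{A(c_4)\}$ and extends through four copies of $C$, with $(x,y)$ successively $(c_3,c_4)$, $(c_2,c_3)$, $(c_1,c_2)$ and $(c_0,c_1)$. Unit clauses close the $r$-literals and the final goal $A(c_0)$.

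The second condition of~\cite{source} blocks the $j$-th copy of a clause, for $j\ge2$, in particular when the copy has a literal $L$ with $\tau(t_j)\subseteq\tau(t_{j-1})$. Here $\tau(t)$ is the set of concepts applied to $\sigma t$ in $\sigma(P\cup\{L\})$. The terms $t_j$ and $t_{j-1}$ are not formally defined there. We read $t_j$ as the term of $L$, and $t_{j-1}$ as the term in the same position of the preceding copy. Copies may be numbered either along the branch or in depth-first order.

\begin{proposition}
With the second condition of~\cite{source}, read as above, $\delta(\K_0)$ has no connection proof.
\end{proposition}

\begin{proof}
Suppose there is one. It uses at least four copies of $C$. To see this, instantiate any remaining variables by $a$, and suppose that the instance $(x,y)=(c_{i-1},c_i)$ is missing. Make true exactly the atoms $r(c_{j-1},c_j)$ for $1\le j\le4$ and $A(c_j)$ for $0\le j<i$. Then every instance used is false, against Lemma~\ref{lem:sound}.

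The order clauses share no predicate with the other clauses, so they are not used. An extension into a unit clause ends its branch, and $r(x,y)$ connects only to unit clauses. So the proof starts with a copy of $C$, or with a unit clause extended into a copy of $C$. All other copies of $C$ lie on at most two chains issuing from this first one. Along one chain each copy is left through $A(x)$, and along the other through $\neg A(y)$. One chain contains at least two of these other copies, and hence two consecutive ones, numbered $j-1$ and $j$.

Suppose it is the chain through $A(x)$. The start clause is then not $\{\neg A(c_0)\}$, since that clause would have used up the literal $A(x)$ of the first copy. So all concept literals on the path are positive. The path contains $A(x_{j-1})$, and for $L=A(x_j)$ we get $\tau(x_j)=\{A\}=\tau(x_{j-1})$, whatever $\sigma$ is. The $j$-th copy is therefore blocked. On the other chain all concept literals are negative, and $L=\neg A(y_j)$ gives $\tau(y_j)=\tau(y_{j-1})$ in the same way.
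\qed\end{proof}

\section{Concluding remarks}

We have proved termination, soundness and completeness of the connection method for \alchb\ after changing one blocking condition, and we have shown that the original condition, as we read it, is incomplete. The comparison of concept sets works in tableaux because a node's label collects all that is required of an object. An active path may record only one literal about each term, so equal labels on it do not reveal a loop. Lemma~\ref{lem:model} finds the repetition among the types of all terms instead. Together with Lemma~\ref{lem:skolem}, it also gives the finite model property of \alchb.

The bound $\ell$ is crude. The estimate read off its definition is triply exponential in the size of $\K$, and we make no claim of efficiency. Any larger number serves equally well, so $G$ itself need never be built. We leave open the design of a loop check for this calculus that is complete and also prunes early enough to be of practical use.

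\end{document}
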